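\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathrsfs}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\BB}{\mathfrak{B}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\dens}{dens}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cf}{cf}
\newcommand{\cspan}{\overline{\operatorname{span}}\,}

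\begin{document}

\title{Weakly Borel Maps and Strong Measurability: An Independence Theorem with Applications to Adapted Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A map into a Banach space is \emph{weakly Borel} if the inverse image of every weakly open set is measurable. We ask whether every such map on a Radon probability space is strongly measurable, as Fremlin's theorem guarantees when norm-open sets are used instead. We show that ZFC, if consistent, does not decide this question.

The answer is positive, for all Radon probability spaces and all Banach spaces, under Martin's axiom together with the singular cardinal hypothesis. In particular, it is positive under the generalized continuum hypothesis and under the proper forcing axiom. Martin's axiom alone, and hence the continuum hypothesis, suffices for targets of density at most $\cc^{+\omega}$. If there is a Luzin set of cardinality $2^{\aleph_1}$, the answer is negative already for Lebesgue measure on $[0,1]$. In the Cohen model the counterexample can take its values in an Asplund space of density $\aleph_1$, or in $\ell^\infty/c_0$, but not in $\ell^\infty$. As an application, it is independent of ZFC whether bounded weakly Borel random Lipschitz functionals of a c\`adl\`ag path, defined on Wiener space, always admit simple approximations in the weighted supremum norm.
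\end{abstract}

\section{Introduction}

Let $(\Omega,\F,\PP)$ be a complete probability space, let $E$ be a real Banach space, not necessarily separable, and let
\[
 G\colon(\Omega,\F,\PP)\to E .
\]
By the theorem of Pettis \cite{Pettis}, $G$ is strongly measurable exactly when $x^*\circ G$ is measurable for each $x^*\in E^*$ and $G$ is separably valued outside a null set. One would like to know which measurability assumptions make the separability condition superfluous. Mirzaei and Qiu \cite{MQ} recently studied this question for maps that are Borel measurable in the norm, with a view to approximating non-Markovian control problems. Their criteria use the continuum hypothesis (CH), or the cardinal restriction of Marczewski and Sikorski \cite{MS}. On a Radon probability space, such as Wiener space, neither is needed: Fremlin \cite{Fr81} proved in ZFC that every norm-Borel map on such a space is strongly measurable; see also \cite{Koum}.

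Scalar measurability is not enough, even when inverse images of balls are measurable, as the map $t\mapsto e_t\in\ell^2([0,1])$ shows. Between these two assumptions lies Borel measurability for the weak topology. We call $G$ \emph{weakly Borel} if $G^{-1}(U)\in\F$ for every weakly open $U\subseteq E$, and we study the statement
\begin{equation}\tag{WB}\label{WB}
 \begin{gathered}
 \text{every weakly Borel map from a Radon probability space}\\
 \text{into a Banach space is strongly measurable.}
 \end{gathered}
\end{equation}
Our main result is that here, unlike in the norm topology, additional axioms cannot be avoided. We write MA for Martin's axiom, SCH for the singular cardinal hypothesis, GCH for the generalized continuum hypothesis, and PFA for the proper forcing axiom. The following statement combines Corollary~\ref{cor:MA} with Theorems~\ref{thm:luzin} and~\ref{thm:asplund}.

\begin{theorem}\label{thm:main}
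\leavevmode
\begin{enumerate}[(i)]
\item Assume MA. Let $G$ be a weakly Borel map from a Radon probability space into a Banach space $E$. If $\dens(E)\le\cc^{+\omega}$, or if SCH holds, then $G$ is strongly measurable. In particular, \eqref{WB} follows from GCH, and also from PFA.
\item Assume that there is a Luzin set of cardinality $2^{\aleph_1}$. Then there is a map $G\colon[0,1]\to\ell^\infty(\omega_1)$, weakly Borel for Lebesgue measure, such that
\[
 \|G(t)\|=1\ \text{ for every }t,\qquad x^*\circ G=0\ \text{ a.e.\ for every functional }x^*.
\]
This map is not strongly measurable.
\item After $\aleph_2$ Cohen reals are added to a model of GCH, the hypothesis of (ii) holds, and the target in (ii) can be replaced by an Asplund space $C(K)$ of density $\aleph_1$, or by $\ell^\infty/c_0$.
\end{enumerate}
Hence, if ZFC is consistent, \eqref{WB} is independent of ZFC. So is its special case with domain $[0,1]$ and target $\ell^\infty/c_0$.
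\end{theorem}

\noindent
Assertion (i) removes the separability condition from Pettis' theorem for weakly Borel maps. It places no geometric condition on $E$ and no bound on the Maharam type of $\PP$. Assertions (ii) and (iii) show that the conclusion can fail on the simplest atomless space, and with a target all of whose separable subspaces have separable duals.

The closest earlier results are the following. If $E$ has an equivalent Kadec norm, its weak and norm Borel sets coincide \cite{Edgar}, so Fremlin's theorem applies. The two Borel structures differ in $\ell^\infty$ \cite{Tal78}. Answering a question of Schwartz, Talagrand \cite{Tal84} constructed in ZFC a Borel probability measure on a Banach space with its weak topology that is not Radon. De Mar\'ia and Rodr\'iguez-Salinas \cite{dMRS} obtained such a measure on $\ell^\infty/c_0$; see also \cite{JR}. These examples show that (i) needs some hypothesis on the domain. Statement \eqref{WB} asks whether a measure of this kind can be the law of a random element defined on a Radon space. We have not found an answer to that question in the literature.

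Several of our ingredients have known sources. The diagonal argument of Lemma~\ref{lem:diagonal} is of a classical type, and it settles the case of $[0,1]$ under CH at once. The work in (i) is to reduce an arbitrary Radon space and an arbitrary target to a situation in which this argument applies. Lemma~\ref{lem:dichotomy} is a version of Talagrand's example, arranged so that only $2^{\aleph_1}$ null sets have to be controlled. The use of Cohen reals to make many sets null simultaneously is in the spirit of Fremlin's memoir \cite{Fr87}, which gives a consistent point-countable cover of the line by null sets all of whose subfamilies have measurable union. The space $K$ is built in the manner of Ostaszewski \cite{Ost}.

Section~\ref{sec:prelim} collects the results we cite and attaches a cardinal to each potential counterexample. Section~\ref{sec:positive} proves (i). Section~\ref{sec:negative} proves (ii) and (iii), and shows that under the hypothesis of (ii) there is no counterexample from $[0,1]$ into $\ell^\infty$. Section~\ref{sec:applications} draws the consequences for the approximation results of \cite{MQ}.

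\section{Preliminaries}\label{sec:prelim}

\subsection{Measures, cardinals, and three cited theorems}

A \emph{Radon probability space} is a Hausdorff space with a complete probability measure that measures the open sets and is inner regular with respect to the compact sets. The interval $[0,1]$ carries completed Lebesgue measure.

For a set $I$, the cube $\{0,1\}^I$ carries the completed fair product measure $\lambda_I$. A \emph{zero set} is a compact subset of the cube that depends on countably many coordinates. The measure $\lambda_I$ is inner regular with respect to the zero sets. A \emph{condition} is a function $p$ from a countable subset of $I$ into $\{0,1\}$, and $[p]$ is the set of points of the cube that extend $p$. Every set of positive measure contains a set $[p]$.

We write $\cc=2^{\aleph_0}$, and $\cc^{+\omega}$ for the supremum of the finite successors $\cc^{+n}$. A \emph{Luzin set} is an uncountable set of reals that meets every meager set in a countable set. For standard cardinal arithmetic and forcing we refer to \cite{Jech}. We have $(\cc^{+n})^{\aleph_0}=\cc^{+n}$ for every $n$. Under SCH we have $\kappa^{\aleph_0}=\kappa$ whenever $\kappa\ge\cc$ and $\cf\kappa>\omega$. CH implies MA, and each of GCH and PFA implies both MA and SCH; for the implication from PFA to SCH see \cite{Viale}.

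\begin{lemma}[Maharam's theorem and the realization theorem; {\cite[\S\S332, 343]{FrMT}}]\label{lem:cube}
For every Radon probability space $(\Omega,\F,\PP)$ there are a set $I$ and a map $\pi\colon\{0,1\}^I\to\Omega$ such that $\pi^{-1}(A)$ is measurable and $\lambda_I(\pi^{-1}(A))=\PP(A)$ for all $A\in\F$.
\end{lemma}

\begin{lemma}[Engelking and Kar\l owicz \cite{EK}]\label{lem:EK}
Let $\kappa$ be infinite, $\kappa^{\aleph_0}=\kappa$, and $|I|\le2^\kappa$. Then some subset of $\{0,1\}^I$ of cardinality at most $\kappa$ meets $[p]$ for every condition $p$.
\end{lemma}

\begin{lemma}[A.~Ionescu Tulcea \cite{IT}; see also {\cite[\S463]{FrMT}}]\label{lem:IT}
Let $H$ be a convex set of real measurable functions on a probability space that is compact for pointwise convergence. If any two members of $H$ that agree almost everywhere are identical, then pointwise convergence on $H$ is metrizable.
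\end{lemma}

\subsection{Weakly Borel laws and their null open sets}

Unless stated otherwise, \emph{open} and \emph{Borel} refer to the weak topology of $E$, whereas density and separability refer to the norm. A \emph{basic set} is a set
\[
 \{x\in E:(x_1^*(x),\dots,x_m^*(x))\in Q\},\qquad x_1^*,\dots,x_m^*\in E^*,\quad Q\subseteq\R^m\text{ open}.
\]
A weakly Borel map $G$ has a law $\mu=\PP\circ G^{-1}$ on the Borel sets. Norm-closed subspaces are weakly closed. By Pettis' theorem, $G$ is therefore strongly measurable if and only if $\mu(F)=1$ for some separable closed subspace $F$. Let $O_\mu$ be the union of all $\mu$-null open sets, or equivalently of all $\mu$-null basic sets. The next fact is known; it goes back to Tortrat (see \cite{Tal84}).

\begin{lemma}\label{lem:support}
If $\mu(O_\mu)=0$, then $\mu(F)=1$ for a separable closed subspace $F$.
\end{lemma}

\begin{proof}
Let $S=E\setminus O_\mu$ and $F=\cspan S$, so that $\mu(S)=\mu(F)=1$. Let $H$ be the set of restrictions to $S$ of the functionals in the dual unit ball. It is convex, and with pointwise convergence it is homeomorphic to $(B_{F^*},\text{weak}^*)$. If $x^*=y^*$ almost everywhere, the open set $\{x^*\ne y^*\}$ is null and hence misses $S$. By Lemma~\ref{lem:IT}, $(B_{F^*},\text{weak}^*)$ is metrizable, so $F$ is separable.
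\end{proof}

\begin{definition}
If $\mu(O_\mu)>0$, let $\kappa(\mu)$ be the least cardinality of a family of $\mu$-null basic sets whose union has positive measure.
\end{definition}

\begin{lemma}\label{lem:kappa}
Suppose $\mu(O_\mu)>0$ and put $\kappa=\kappa(\mu)$. Then $\cf\kappa>\omega$ and $\kappa\le\dens(E)$. Moreover,
\begin{equation}\label{eq:smallspan}
 \mu(O_\mu\cap\cspan Y)=0\qquad\text{whenever }Y\subseteq E,\ |Y|<\kappa .
\end{equation}
\end{lemma}

\begin{proof}
The first assertion follows from countable additivity. In a metric space of infinite density $\theta$, every cover of a subset by open sets has a subcover of cardinality at most $\theta$. Basic sets are norm-open. Thus $O_\mu$ is covered by at most $\dens(E)$ null basic sets, and $O_\mu\cap\cspan Y$ is covered by at most $|Y|+\aleph_0<\kappa$ of them.
\end{proof}

\section{The equivalence of weak Borel measurability and strong measurability}\label{sec:positive}

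We first show that the sets of positive $\mu$-measure cannot be tested by only $\kappa(\mu)$ sets. We then prove that, for laws arising from Radon spaces, they can be so tested whenever $\kappa(\mu)^{\aleph_0}=\kappa(\mu)$.

\subsection{A diagonal argument and countably generated domains}

A \emph{testing family} for $\mu$ is a family $\mathcal Z$ of subsets of $E$, none of them contained in a null Borel set, such that every Borel set of positive measure contains a member of $\mathcal Z$. Such families arise as follows. Suppose $G$ has law $\mu$, and $\mathcal A$ is a family of events of positive probability such that every event of positive probability contains one of them. Then $\{G(A):A\in\mathcal A\}$ is a testing family.

\begin{lemma}\label{lem:diagonal}
If $\mu(O_\mu)>0$, then every testing family for $\mu$ has cardinality greater than $\kappa(\mu)$.
\end{lemma}

\begin{proof}
Put $\kappa=\kappa(\mu)$ and suppose that $\mathcal Z$ is a testing family with $|\mathcal Z|\le\kappa$. List the members of $\mathcal Z$ that are contained in $O_\mu$ as $(Z_\xi)_{\xi<\kappa}$, allowing repetitions. We choose points $x_\xi,y_\xi\in Z_\xi$ and null basic sets $V_\xi$ recursively.

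At stage $\xi$, the open set $\bigcup_{\eta<\xi}V_\eta$ is null by the definition of $\kappa$. Choose $y_\xi\in Z_\xi$ outside it. By \eqref{eq:smallspan}, we can next choose
\[
 x_\xi\in Z_\xi\setminus\cspan\{y_\eta:\eta\le\xi\}.
\]
Since $x_\xi\in O_\mu$ and this span is weakly closed, $x_\xi$ has a null basic neighborhood $V_\xi$ that misses the span.

The open set $V=\bigcup_{\xi<\kappa}V_\xi$ contains every $x_\xi$. It contains no $y_\xi$: we have $y_\xi\notin V_\eta$ by the choice of $y_\xi$ if $\eta<\xi$, and by the choice of $V_\eta$ if $\eta\ge\xi$. One of the Borel sets $O_\mu\cap V$ and $O_\mu\setminus V$ has positive measure, and so contains some $Z_\xi$. This is impossible, because $Z_\xi$ contains both $x_\xi$ and $y_\xi$.
\end{proof}

For probability measures and Banach targets, this already extends the domain-side criterion \cite[Theorem~1.1(ii)]{MQ} to the weak topology.

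\begin{corollary}\label{cor:CH}
Assume CH. If $\F$ is the completion of a countably generated $\sigma$-algebra, then every weakly Borel map from $(\Omega,\F,\PP)$ into a Banach space is strongly measurable.
\end{corollary}

\begin{proof}
A countably generated $\sigma$-algebra has at most $\cc=\aleph_1$ members, so the law has a testing family of cardinality at most $\aleph_1$. Apply Lemmas~\ref{lem:support}, \ref{lem:kappa} and~\ref{lem:diagonal}.
\end{proof}

\subsection{Arbitrary Radon spaces}

The measure algebra of a Radon space may be arbitrarily large compared with $\kappa(\mu)$. The following lemma lets us discard all but $\kappa(\mu)$ coordinates of a cube. It does not assume that $G$ is measurable in any sense.

\begin{lemma}[Reduction of coordinates]\label{lem:reflection}
Let $\kappa$ be infinite with $\kappa^{\aleph_0}=\kappa$, let $|Z|\le\kappa$, and let $G\colon\{0,1\}^I\to Z$ be any map. There are $J\subseteq I$ with $|J|\le\kappa$ and a map $G'\colon\{0,1\}^J\to Z$ with the following property. Whenever $B\subseteq Z$ and $G^{-1}(B)$ is measurable, $(G')^{-1}(B)$ is measurable and has the same measure.
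\end{lemma}

\begin{proof}
Say that a condition $p$ \emph{omits} $z\in Z$ if $z\notin G([p])$. Given $z\in Z$ and a condition $q$, a \emph{barrier} for $(z,q)$ is a set $D\subseteq I\setminus\dom q$, with $|D|\le\kappa$, that meets the domain of every condition $p\supseteq q$ omitting $z$. Fix a barrier $D(z,q)$ for each pair that has one.

A set of cardinality at most $\kappa$ carries at most $\kappa^{\aleph_0}=\kappa$ conditions. By closing off in $\omega_1$ steps, we obtain $J\subseteq I$ with $|J|\le\kappa$ such that $D(z,q)\subseteq J$ whenever $D(z,q)$ is defined and $\dom q\subseteq J$. It follows that
\begin{equation}\label{eq:nobarrier}
 \text{if $p$ omits $z$, then $(z,p|_J)$ has no barrier.}
\end{equation}
Indeed, the chosen barrier would lie in $J\setminus\dom(p|_J)$, and so would miss $\dom p$.

Fix $s\in\{0,1\}^J$. Call $z$ \emph{excluded at $s$} if some condition $p$ with $p|_J\subseteq s$ omits $z$. We claim that some $z$ is not excluded at $s$. Otherwise, \eqref{eq:nobarrier} gives for each $z\in Z$ a condition $q_z\subseteq s$ such that $(z,q_z)$ has no barrier. Well-order $Z$. Recursively choose conditions $p_z\supseteq q_z$ that omit $z$ and whose domains miss
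\[
 \Bigl(J\cup\bigcup_{z'<z}\dom p_{z'}\Bigr)\setminus\dom q_z .
\]
This is possible because the displayed set has cardinality at most $\kappa$ and is not a barrier. Inside $J$ every $p_z$ agrees with $s$, and outside $J$ their domains are pairwise disjoint. Hence some point $u\in\{0,1\}^I$ extends all the $p_z$. Then $G(u)\ne z$ for every $z\in Z$, which is absurd. This proves the claim.

Let $G'(s)$ be any element that is not excluded at $s$. Thus
\begin{equation}\label{eq:reflect}
 G'(s)\in G([p])\qquad\text{for every condition $p$ with }p|_J\subseteq s .
\end{equation}
Suppose that $G^{-1}(B)$ is measurable, and let $A\subseteq G^{-1}(B)$ be a zero set depending on the countable set $S\subseteq I$. Its projection $A_J$ to $\{0,1\}^J$ is a zero set with $\lambda_J(A_J)\ge\lambda_I(A)$. If $s\in A_J$, choose $u\in A$ extending $s$ and put $p=u|_S$. Then $[p]\subseteq A$, so $G'(s)\in B$ by \eqref{eq:reflect}. The inner measure of $(G')^{-1}(B)$ is therefore at least $\lambda_I(G^{-1}(B))$. The same holds for $Z\setminus B$, and the two lower bounds add up to one.
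\end{proof}

\begin{theorem}[First result]\label{thm:positive}
Let $G$ be a weakly Borel map from a Radon probability space into a Banach space, with law $\mu$. If $G$ is not strongly measurable, then $\mu(O_\mu)>0$ and
\[
 \kappa(\mu)^{\aleph_0}>\kappa(\mu).
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:support} gives $\mu(O_\mu)>0$. Put $\kappa=\kappa(\mu)$ and suppose that $\kappa^{\aleph_0}=\kappa$. By Lemma~\ref{lem:cube} we may assume, without changing $\mu$, that $G$ is defined on a cube $\{0,1\}^I$.

\smallskip\noindent
\emph{Step 1: a target of cardinality $2^\kappa$.}
Choose null basic sets $U_\xi$, $\xi<\kappa$, whose union has positive measure. They are defined by a family $(x_i^*)_{i<\kappa}$ in the dual unit ball. Let
\[
 T\colon E\to\ell^\infty(\kappa),\qquad Tx=(x_i^*(x))_{i<\kappa}.
\]
This operator is weakly continuous, so $T\circ G$ is weakly Borel. Let $\mu'$ be its law. Each $U_\xi$ is the inverse image under $T$ of a basic set, so $\kappa(\mu')$ is defined and is at most $\kappa$. Conversely, inverse images of $\mu'$-null basic sets are $\mu$-null basic sets, so $\kappa(\mu')\ge\kappa$. Replacing $G$ by $T\circ G$, we may assume that $|E|=2^\kappa$.

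\smallskip\noindent
\emph{Step 2: a range of cardinality $\kappa$.}
We claim that $\mu(\cspan Y)=1$ for some $Y\subseteq E$ with $|Y|\le\kappa$. If not, choose for each such $Y$ a condition $p_Y$ with
\[
 G([p_Y])\cap\cspan Y=\varnothing .
\]
There are $(2^\kappa)^\kappa=2^\kappa$ sets $Y$, so these conditions involve at most $2^\kappa$ coordinates in total. By Lemma~\ref{lem:EK}, applied to those coordinates, a set $\Gamma\subseteq\{0,1\}^I$ with $|\Gamma|\le\kappa$ meets every $[p_Y]$. The choice $Y=G(\Gamma)$ gives a contradiction and proves the claim.

The subspace $Z=\cspan Y$ given by the claim has cardinality at most $\kappa^{\aleph_0}=\kappa$. After changing $G$ on a null set, we may assume that it takes all its values in $Z$.

\smallskip\noindent
\emph{Step 3: a domain with $\kappa$ coordinates.}
By Lemma~\ref{lem:reflection}, $\mu$ is the law of a weakly Borel map $G'$ on a cube $\{0,1\}^J$ with $|J|\le\kappa$. This cube has at most $\kappa^{\aleph_0}=\kappa$ zero sets. The images under $G'$ of those of positive measure form a testing family for $\mu$, contrary to Lemma~\ref{lem:diagonal}.
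\end{proof}

Theorem~\ref{thm:positive} is a theorem of ZFC. Additional axioms serve only to rule out the cardinal that it produces.

\begin{corollary}\label{cor:MA}
Assume MA, and assume either SCH or $\dens(E)\le\cc^{+\omega}$. Then every weakly Borel map from a Radon probability space into $E$ is strongly measurable.
\end{corollary}

\begin{proof}
Let $\mu$ be the law of a counterexample and let $\kappa=\kappa(\mu)$. Some compact set $K\subseteq\Omega$ of positive measure is covered by $\kappa$ null sets. The compact subsets of $K$ of positive measure, ordered by inclusion, satisfy the countable chain condition. Those that avoid a given null set form a dense subset. If $\kappa<\cc$, then MA provides a filter meeting all $\kappa$ of these dense sets. By compactness its members have a common point, and that point is not covered. Hence $\kappa\ge\cc$.

By Lemma~\ref{lem:kappa}, $\cf\kappa>\omega$ and $\kappa\le\dens(E)$. If $\dens(E)\le\cc^{+\omega}$, then $\kappa=\cc^{+n}$ for some $n$. In this case, and also under SCH, we get $\kappa^{\aleph_0}=\kappa$. This contradicts Theorem~\ref{thm:positive}.
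\end{proof}

\section{Failure of the equivalence on the Lebesgue interval}\label{sec:negative}

We construct a $\sigma$-ideal, with few generators, that contains every weakly open set or its complement. We then pull it back into the Lebesgue null ideal.

\subsection{Weakly open sets of indicator functions}

Let $\D$ be a family of nonempty countable subsets of $\omega_1$. We identify $D\in\D$ with $\1_D\in\ell^\infty(\omega_1)$. A \emph{block} is a pair $([a,b),D)$ with $a<b<\omega_1$, $D\in\D$ and $D\subseteq[a,b)$. A set $C$ \emph{matches} this block if $C\cap[a,b)=D$. A family $\BB$ of blocks is \emph{cofinal} if $|\BB|=\aleph_1$ and the left endpoints of its blocks are unbounded in $\omega_1$. For $\delta<\omega_1$ and cofinal $\BB$, put
\begin{equation}\label{eq:generators}
 N_\delta=\{C\in\D:C\cap[0,\delta)\ne\varnothing\},\qquad
 N_\BB=\{C\in\D:C\text{ matches no block of }\BB\}.
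\end{equation}
There are at most $\cc$ blocks. Hence there are at most $\cc^{\aleph_1}=2^{\aleph_1}$ sets of the form \eqref{eq:generators}.

\begin{definition}
The family $\D$ is \emph{amalgamating} if it is not covered by countably many of the sets \eqref{eq:generators}.
\end{definition}

\begin{example}\label{ex:all}
The family of all nonempty countable subsets of $\omega_1$ is amalgamating. Given $\delta$ and cofinal families $\BB_n$, $n\in\N$, choose blocks $([a_n,b_n),D_n)\in\BB_n$ with $\delta\le a_n$ and $b_n\le a_{n+1}$ for all $n$. Then $\bigcup_nD_n$ belongs neither to $N_\delta$ nor to any $N_{\BB_n}$.
\end{example}

\begin{lemma}\label{lem:dichotomy}
Let $U\subseteq\ell^\infty(\omega_1)$ be weakly open. Then either $\D\cap U\subseteq N_\delta$ for some $\delta$, or $\D\setminus U\subseteq N_\delta\cup N_\BB$ for some $\delta$ and some cofinal $\BB$.
\end{lemma}

\begin{proof}
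Suppose the first alternative fails. For each $\alpha<\omega_1$, choose $D_\alpha\in\D\cap U$ with $D_\alpha\cap[0,\alpha)=\varnothing$. A functional $x^*$ on $\ell^\infty(\omega_1)$ is a bounded finitely additive measure, and $|x^*(\1_C-\1_D)|\le|x^*|(C\triangle D)$. By adding finitely many total variations and rescaling, we find a finitely additive $\nu_\alpha\colon\mathcal P(\omega_1)\to[0,1]$ and $\varepsilon_\alpha>0$ such that
\[
 \{C\in\D:\nu_\alpha(C\triangle D_\alpha)<\varepsilon_\alpha\}\subseteq U .
\]
Fix $\varepsilon>0$ for which $S=\{\alpha:\varepsilon_\alpha\ge\varepsilon\}$ is uncountable. A nondecreasing real function on $\omega_1$ is eventually constant. So there are $b_\alpha<\omega_1$ with
\begin{equation}\label{eq:tail}
 D_\alpha\subseteq[\alpha,b_\alpha),\qquad \nu_\alpha([b_\alpha,b))=0\quad\text{for all }b<\omega_1 .
\end{equation}

We claim that there is $\delta<\omega_1$ such that, for every $a\in[\delta,\omega_1)$, the set
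\[
 S_a=\{\alpha\in S:\nu_\alpha([\delta,a))<\varepsilon\}
\]
is uncountable. Otherwise we could choose $\delta_0<\delta_1<\dots<\delta_m$, with $m>1/\varepsilon$, such that for each $i<m$ all but countably many $\alpha\in S$ satisfy $\nu_\alpha([\delta_i,\delta_{i+1}))\ge\varepsilon$. Some $\nu_\alpha$ would then have mass greater than one.

For each $a\ge\delta$, choose $\alpha\in S_a$ with $\alpha\ge a$, and form the block $([a,b_\alpha),D_\alpha)$. These blocks make up a cofinal family $\BB$. Suppose that $C\in\D\setminus N_\delta$ matches one of them. Since $C$ is countable,
\[
 C\triangle D_\alpha\subseteq[\delta,a)\cup[b_\alpha,b)\qquad\text{for some }b<\omega_1 .
\]
By \eqref{eq:tail}, $\nu_\alpha(C\triangle D_\alpha)<\varepsilon$, and so $C\in U$.
\end{proof}

\subsection{Transfer to Lebesgue measure}

\begin{lemma}\label{lem:transfer}
Suppose there is a Luzin set of cardinality $\theta$. Let $(M_\gamma)_{\gamma<\theta}$ be subsets of a set $Z$, no countably many of which cover $Z$. Then there is $h\colon[0,1]\to Z$ such that every $h^{-1}(M_\gamma)$ is Lebesgue null.
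\end{lemma}

\begin{proof}
Enumerate the Luzin set without repetition as $(r_\gamma)_{\gamma<\theta}$, and let $N\subseteq\R$ be a comeager null set. For $t\in[0,1]$, the set
\[
 \Gamma_t=\{\gamma<\theta:t\notin r_\gamma+N\}=\{\gamma<\theta:r_\gamma\in t-(\R\setminus N)\}
\]
is countable, because $t-(\R\setminus N)$ is meager. Choose $h(t)\in Z\setminus\bigcup_{\gamma\in\Gamma_t}M_\gamma$. Then $h^{-1}(M_\gamma)\subseteq r_\gamma+N$ for every $\gamma$.
\end{proof}

\begin{theorem}[Second result]\label{thm:luzin}
Suppose there is a Luzin set of cardinality $2^{\aleph_1}$, and let $\D$ be amalgamating, for instance as in Example~\ref{ex:all}. Then there is a map $G\colon[0,1]\to\D\subseteq\ell^\infty(\omega_1)$ such that:
\begin{enumerate}[(i)]
\item the inverse image of every weakly open set is Lebesgue null or conull;
\item $\|G(t)\|=1$ for every $t$, and $x^*\circ G=0$ almost everywhere for every functional $x^*$;
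\item every value is taken only on a null set, and distinct values are at distance one.
\end{enumerate}
In particular, $G$ is weakly Borel and is not strongly measurable.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:transfer} to the sets \eqref{eq:generators}, and put $G(t)=\1_{h(t)}$. Assertion (i) follows from Lemma~\ref{lem:dichotomy}. Members of $\D$ are nonempty, so $\|G(t)\|=1$. Given $x^*$, there is, as in \eqref{eq:tail}, a $\delta$ with $|x^*|([\delta,b))=0$ for all $b<\omega_1$. Then $x^*\circ G$ vanishes outside the null set $h^{-1}(N_\delta)$, which gives (ii). Each member of $\D$ belongs to some $N_\delta$, which gives (iii). By (iii), a separable set contains only countably many values of $G$, and so its inverse image is null.
\end{proof}

\subsection{An Asplund target of density \texorpdfstring{$\aleph_1$}{aleph one}}

The closed span of the family in Example~\ref{ex:all} contains $\ell^\infty$. We now show that this is not the reason for the failure, by constructing a much thinner amalgamating family.

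\begin{theorem}\label{thm:asplund}
Let $V$ satisfy GCH, and let $(c_\alpha)_{\alpha<\omega_2}$ be Cohen reals in $\omega^\omega$, added over $V$ with finite conditions. In the extension there is a Luzin set of cardinality $2^{\aleph_1}$. There are also a scattered compact space $K$ of weight $\aleph_1$ and a map $G\colon[0,1]\to C(K)$ with properties (i)--(iii) of Theorem~\ref{thm:luzin}. A map with these properties also exists with values in $\ell^\infty/c_0$.
\end{theorem}

\begin{proof}
It is standard that $2^{\aleph_1}=\aleph_2$ in the extension, and that the Cohen reals, viewed as irrational numbers, form a Luzin set. It suffices to find an amalgamating family of compact open sets for a locally compact scattered topology on $\omega_1$.

\smallskip\noindent
\emph{Construction.}
We define sets $C_\alpha$ with $\alpha\in C_\alpha\subseteq[0,\alpha]$ for $\alpha<\omega_1$. Let $\RR_\alpha$ be the ring of sets generated by $\{C_\beta:\beta<\alpha\}$. A \emph{code} is a triple $(a,b,\tau)$, where $a<b<\omega_1$ and $\tau$ is a finite formal expression built from countable ordinals and the symbols $\cup,\cap,\setminus$. Substituting $C_\beta$ for each ordinal $\beta$ in $\tau$ gives a set $D_\tau$. The code is \emph{valid} if $\varnothing\ne D_\tau\subseteq[a,b)$. For a limit ordinal $\alpha$, let $T_\alpha$ be the countable set of codes that mention only ordinals below $\alpha$.

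In $V$, fix an enumeration of each $T_\alpha$. Also in $V$, fix pairwise disjoint stationary sets $S_\delta\subseteq(\delta,\omega_1)$ of limit ordinals, for $\delta<\omega_1$. If $\alpha$ lies in no $S_\delta$, put $C_\alpha=\{\alpha\}$. This applies to all successor ordinals. Consequently, for $b<\alpha$ with $\alpha$ a limit, $T_\alpha$ contains infinitely many valid codes with left endpoint at least $b$.

If $\alpha\in S_\delta$, put $b_{-1}=\delta$. For $j\ge0$, let $(a_j,b_j,\tau_j)$ be the $c_\alpha(j)$-th valid code in $T_\alpha$ whose left endpoint is at least $b_{j-1}$. Write $D_j^\alpha=D_{\tau_j}$ and define
\[
 C_\alpha=\{\alpha\}\cup\bigcup_{j\ge0}D_j^\alpha .
\]
The sequence $(C_\beta)_{\beta<\alpha}$ belongs to the model $V_\alpha^-=V[(c_\beta)_{\beta\ne\alpha}]$, over which $c_\alpha$ is Cohen generic. Any finite initial part of the selection can be continued by any valid code in $T_\alpha$ that lies further to the right. By genericity, $a_j\to\alpha$. Put $\RR=\bigcup_\alpha\RR_\alpha$ and $\D=\RR\setminus\{\varnothing\}$.

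\smallskip\noindent
\emph{The family $\D$ is amalgamating.}
Fix $\delta$ and cofinal families $\BB_n$, $n\in\N$. Let $B_n$ be the set of valid codes $(a,b,\tau)$ with $([a,b),D_\tau)\in\BB_n$, and fix a name for $(B_n)_n$. By the countable chain condition, whether a given code belongs to $B_n$ is decided by the Cohen reals indexed in a countable subset of $\omega_2$. These countable sets can be assigned in $V$. Closing off, we find a club of limit ordinals $\alpha<\omega_1$ such that none of the sets assigned to codes in $T_\alpha$ contains $\alpha$. For such $\alpha$,
\[
 B_n\cap T_\alpha\in V_\alpha^-\qquad\text{for every }n.
\]
For a further club of $\alpha$, the left endpoints of the codes in $B_n\cap T_\alpha$ are cofinal in $\alpha$, for every $n$. The forcing preserves stationary sets, so some $\alpha\in S_\delta$ lies in both clubs.

For each $n$, the finite sequences of integers that select at least one code from $B_n\cap T_\alpha$ form a dense set belonging to $V_\alpha^-$. Hence $c_\alpha$ selects such a code. Since $C_\alpha\cap[a_j,b_j)=D_j^\alpha$ for every $j$, the set $C_\alpha$ matches a block of each $\BB_n$. Also $C_\alpha\cap[0,\delta)=\varnothing$. Thus $C_\alpha\notin N_\delta\cup\bigcup_nN_{\BB_n}$.

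\smallskip\noindent
\emph{The topology.}
Fix $\alpha\in\bigcup_\delta S_\delta$. We claim that every $R\in\RR$ satisfies
\begin{equation}\label{eq:converge}
 \1_R\equiv\1_R(\alpha)\ \text{ on }D_j^\alpha\text{ for all sufficiently large }j .
\end{equation}
The sets with this property form a ring, so it suffices to treat $R=C_\gamma$, by induction on $\gamma$. The case $\gamma<\alpha$ follows from $a_j\to\alpha$, and the case $\gamma=\alpha$ is clear. If $\gamma>\alpha$, then $C_\gamma$ agrees on $[0,\alpha]$ with the empty set or with a finite union of sets $D_i^\gamma\in\RR_\gamma$. The induction hypothesis then applies.

Let $L$ be $\omega_1$ with the topology that has $\RR$ as a base. Members of $\RR$ are clopen. The space is Hausdorff, because $C_\beta$ separates $\beta$ from every larger ordinal. It is scattered, because the least element of a nonempty set is isolated in that set. Each $C_\alpha$ is compact, by induction. Indeed, by \eqref{eq:converge} a neighborhood of $\alpha$ contains all but finitely many $D_j^\alpha$, and each $D_j^\alpha$ is a closed subset of a finite union of earlier sets $C_\beta$. Thus $L$ is locally compact and $\D\subseteq C_0(L)$.

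The weak topology of the closed subspace $C_0(L)$ of $\ell^\infty(\omega_1)$ is the relative weak topology. Theorem~\ref{thm:luzin} therefore gives the required map into $C_0(L)\subseteq C(K)$, where $K$ is the one-point compactification of $L$. The space $K$ is scattered and has weight $\aleph_1$. So $C(K)$ has density $\aleph_1$ and is an Asplund space \cite{NP}. Finally, every compact Hausdorff space of weight at most $\aleph_1$ is a continuous image of $\beta\N\setminus\N$ \cite{Par}. Hence $C(K)$ embeds isometrically in $\ell^\infty/c_0$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}: statement \eqref{WB} holds in every model of GCH, and fails in its Cohen extension.

\subsection{Targets normed by countably many evaluations}

The verification criterion in \cite[Section~3.3]{MQ} concerns distances that can be computed from countably many evaluations. For supremum norms of this kind, that is, for subspaces of $\ell^\infty$ such as $C_b(\R)$, the preceding counterexample has no analogue in the same model. Indeed, a Luzin set of cardinality $2^{\aleph_1}$ has cardinality $\cc$, and its existence implies the hypothesis of the next proposition. The avoidance of closed null sets in the proof is a method familiar from \cite{Tal84}.

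\begin{proposition}\label{prop:linfty}
Suppose that $\R$ is not the union of fewer than $\cc$ meager sets. Then every weakly Borel map $G\colon[0,1]\to\ell^\infty$ is strongly measurable.
\end{proposition}

\begin{proof}
No compact set of positive measure is covered by fewer than $\cc$ closed null sets. To see this, pass to the support of Lebesgue measure on the compact set; this is a perfect set in which closed null sets are nowhere dense.

Suppose that $G$ is not strongly measurable. For each $\varepsilon>0$, take a countable union of closed $\varepsilon$-balls whose inverse image has maximal measure. For some $\varepsilon$ this measure is less than one. By Lusin's theorem, the complement of that inverse image contains a compact set $K$ of positive measure on which every coordinate of $G$ is continuous. By maximality, $K$ meets the inverse image of each closed $\varepsilon$-ball in a null set. For $k\ge1$ and $q\in\mathbb Q^k$, the set
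\[
 R_q=\Bigl\{(t_0,\dots,t_k)\in K^{k+1}:\Bigl\|G(t_0)-\sum_{i=1}^kq_iG(t_i)\Bigr\|\le\varepsilon\Bigr\}
\]
is closed, and it is null by Fubini's theorem.

Call $X\subseteq K$ \emph{free} if filling some of the places of any $R_q$ with distinct points of $X$ always leaves a null section. When all places are filled, this means that the tuple is not in $R_q$. The empty set is free, and so is the union of a chain of free sets. Consider a closed null section and one of its unfilled places. The points $t$ whose insertion in that place leaves a section of measure at least $1/m$ form a closed null set, by upper semicontinuity and Fubini's theorem. Thus, if $X$ is free and $|X|<\cc$, then $X\cup\{t\}$ is free for all $t$ outside a union of fewer than $\cc$ closed null sets.

A recursion of length $\cc$ now gives disjoint sets $X_0$ and $X_1$, with free union, each of which meets every compact subset of $K$ of positive measure. By freeness, the points of $G(X_1)$ have distance at least $\varepsilon$ from $F=\cspan G(X_0)$. Hence neither $K\cap G^{-1}(F)$ nor $K\setminus G^{-1}(F)$ contains a compact set of positive measure. This contradicts the measurability of $G^{-1}(F)$.
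\end{proof}

\begin{remark}
We do not know whether the conclusion of Proposition~\ref{prop:linfty} is provable in ZFC. We also do not know whether SCH can be omitted from Corollary~\ref{cor:MA} for targets of arbitrary density.
\end{remark}

\section{Applications to adapted approximations and non-Markovian control}\label{sec:applications}

Let $(\Omega,\F,\PP)$ be a Radon probability space with a filtration $(\F_t)_{0\le t\le T}$. Let $\mathcal M$ be either the predictable or the progressive $\sigma$-algebra on $\Omega\times[0,T]$.

\begin{corollary}\label{cor:adapted}
Assume MA, and let $E$ be a normed space. Assume either SCH or $\dens(E)\le\cc^{+\omega}$. Let $X\colon\Omega\times[0,T]\to E$ satisfy $X^{-1}(U)\in\mathcal M$ for every weakly open $U$. Then, outside a $\PP\otimes dt$-null set in $\mathcal M$, the process $X$ agrees with a separably valued process that is $\mathcal M$-measurable for the norm-Borel sets. If moreover $\mathbb E\int_0^T\|X_t\|^p\,dt<\infty$ with $1\le p<\infty$, then $X$ is an $L^p$-limit of finitely valued elementary predictable processes.
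\end{corollary}

\begin{proof}
The measure $\PP\otimes dt$ extends to a Radon measure on the product \cite[\S417]{FrMT}. Apply Corollary~\ref{cor:MA} with the completion of $E$ as target. This gives a separable closed subspace $F\subseteq E$ for which $X^{-1}(F)\in\mathcal M$ has full measure. Redefine $X$ to be zero outside this set. Each norm-open subset of $F$ is a countable union of closed balls, and these are weakly closed. The modified process is therefore norm-Borel measurable. The last assertion is \cite[Theorem~4.5]{MQ} for the separable target $F$.
\end{proof}

In \cite[Section~5]{MQ}, which assumes CH, the coefficients of a controlled path-dependent McKean--Vlasov equation are random elements of spaces $\mathscr L_*$ of measurable Lipschitz functionals. These spaces have cardinality at most $\cc$ and carry the norm
\[
 \|h\|_*=\sup_z\frac{|h(z)|}{1+d(z,z_*)} .
\]
The coefficients are required there to be Borel measurable for this norm. On a Radon stochastic basis, Corollary~\ref{cor:adapted} shows that weak Borel measurability is enough, after a modification on a null set. The same proof applies to the terminal cost. Thus the approximation of coefficients, states, costs and values in \cite[Proposition~5.1]{MQ} holds under CH with this weaker assumption. The next example shows that the coefficient approximation then cannot be obtained in ZFC alone.

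\begin{example}\label{ex:control}
Assume that there is a Luzin set of cardinality $2^{\aleph_1}$. For a real state, the terminal parameter space in \cite{MQ} is $\R\times D([0,T];\R)\times\mathcal P_2(\R)$, with base point $z_*=(0,0,\delta_0)$. It has the sum metric, with the supremum distance on paths, while measurability in the path refers to the Skorokhod Borel sets.

Choose distinct times $s_\xi\in(0,T)$, $\xi<\omega_1$, and put $\phi_\xi=\1_{[s_\xi,T]}$. For countably supported $a\in\ell^\infty(\omega_1)$, define
\[
 (\Lambda a)(x,\phi,m)=\sum_{\xi<\omega_1}a_\xi\Bigl(\frac12-\|\phi-\phi_\xi\|_\infty\Bigr)^+ .
\]
This is a countable sum of measurable functions. The paths $\phi_\xi$ are at mutual distance one, so at most one term is nonzero at each point, and $\Lambda a$ is $\|a\|$-Lipschitz. Evaluation at $(0,\phi_\xi,\delta_0)$ gives the first of the inequalities
\[
 \tfrac14\|a\|\le\|\Lambda a\|_*\le\tfrac12\|a\| .
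\]

On completed Wiener space, let $\zeta$ be a function of $W_T$ that is uniformly distributed on $[0,1]$. With $G$ as in Theorem~\ref{thm:luzin}, put $g=\Lambda G(\zeta)$. This terminal field is bounded by $1/2$, is $1$-Lipschitz, and is weakly Borel as a map into $\mathscr L_*$. Its distinct values are at least $1/4$ apart, and each is taken with probability zero. An open ball of radius $1/8$ contains at most one of them. Hence every simple field $g'$ satisfies
\[
 \|g-g'\|_*\ge\tfrac18\qquad\text{almost surely}.
\]
Under CH, by contrast, Corollary~\ref{cor:CH} shows that every bounded weakly Borel field on Wiener space is an $L^p$-limit of simple fields for each finite $p$. Whether such approximations always exist is therefore independent of ZFC, if ZFC is consistent.
\end{example}

\end{document}
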